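# On Recovering the Accuracies of Reliable and Unreliable Sensors from Their Agreement with the Majority: A Sharp Margin of One Sixth

Claude

*Autonomous unpublished manuscript*

## Abstract

When the ground truth is unavailable, a sensor can be judged by how often it agrees with the majority of the others. Yazidi, Oommen and Goodwin used this feedback to separate reliable sensors from stochastic liars. We ask whether the same agreement rates reveal *exactly how often each sensor lies*. Consider an even number $N$ of binary sensors with independent, symmetric errors and accuracies $p_i\in(0,1)$, which may lie on either side of $1/2$. The condition used for the partition, $\sum_{j\ne i}p_j>N/2$ for every $i$, turns out to be insufficient already for six sensors. We prove that the rates do determine all the accuracies among populations satisfying
$$\sum_{j\neq i}p_j\ \ge\ \frac N2+\frac16\qquad\text{for every } i,$$
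and that no smaller constant than $1/6$ works for all $N$. Under this condition, a team of Learning Automata, each receiving one bit per reading and storing one running average, learns the accuracies. It thereby learns the optimal fusion rule for an equiprobable ground truth.

**Keywords:** *Sensor Fusion, Learning Automata, Identifiability, Majority Voting*

## 1 Introduction

Redundant sensors are useful only to the extent that we know how to combine them. For independent binary sensors with symmetric errors and an equiprobable ground truth, the best rule gives a sensor of accuracy $p_i$ the weight $\log(p_i/(1-p_i))$ [12]. A consistent liar is then as valuable as an honest sensor, provided that we know how consistently it lies.

Yazidi, Oommen and Goodwin [15] attach a Learning Automaton (LA) to each sensor, and tell it only whether its sensor agreed with the majority of the others. They consider two types of sensors, and assume that the expected number of correct readings exceeds $N/2$ when any one sensor is left out. The automata then learn which sensors are unreliable, and those readings are discarded or inverted. Later papers treat deceptive environments [16] and remove the assumption on the average reliability by means of a game [14]. In each case the output is a partition.

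The environment of each automaton in [15] is described by one number, the agreement rate of its sensor. The partition uses only whether this number exceeds $1/2$. Since there are $N$ rates and $N$ unknown accuracies, it is natural to ask whether the former determine the latter. The liars make this delicate. Strengthening a reliable sensor improves the majority, strengthening a liar degrades it, and the two effects may cancel.

Agreement with the majority is an old proxy for competence [8], and it can be refined by repeatedly reweighting a full voting record [1]. Sevüktekin and Singer [13] call the leave-one-out rate the *pseudo competence*, and use it to rank experts and as a substitute for the accuracy. When the complete readings are available, one can use likelihood methods [6] or correlations within triples of sensors [3].

The closest result that we know is due to Bonald and Combes [2]. They recover the accuracies from each sensor's *average pairwise* agreement, assuming that $\sum_i p_i>N/2+1$. That statistic is quadratic in the accuracies, and its inversion reduces to a single scalar equation. Agreement with a majority is a polynomial of degree $N$, and their reduction does not apply to it.

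We show that, for majority feedback and heterogeneous sensors, neither the condition of [15] nor that of [2] suffices. Each becomes sufficient for all even $N$ when its right-hand side is raised by $1/6$, and by no smaller constant. Uniqueness is always meant among the populations that satisfy the stated condition. Some such restriction is unavoidable, since replacing every $p_i$ by $1-p_i$ leaves the rates unchanged.

### 1.1 Paper Organization

Section 2 states the problem, and Section 3 develops the tools that we need on sums of Bernoulli variables. Section 4 proves uniqueness and sharpness, and constructs the automata and the fusion rule. Section 5 works out an example, and Section 6 concludes.

## 2 Modeling the Problem

There are $N=2n\ge4$ sensors. Let $B_i$ indicate that sensor $i$ reports the binary ground truth correctly. These indicators are independent across sensors and across time, and independent of the ground truth. We write
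$$p_i=\Pr(B_i=1)\in(0,1),\qquad q_i=1-p_i,\qquad b_i=2p_i-1 .$$
A sensor is *reliable* if $b_i>0$ and *unreliable* if $b_i<0$. Unlike [15], we allow all the $p_i$ to differ.

Let $X=\sum_iB_i$. A subscript such as in $X_{-i}$ or $X_{-ij}$ means that the indicated terms are omitted. Put
$$M_i=2\Pr(X_{-i}\ge n)-1 .$$
Sensor $i$ agrees with the majority of the others when both are right or both are wrong. Its *agreement rate* is therefore
$$a_i(p)=\tfrac12(1+b_iM_i). \tag{1}$$
The problem is to recover $p$ from $a(p)=(a_1,\dots,a_N)$.

We define the *margin* of a population as
$$\gamma(p)=\min_i\sum_{j\ne i}p_j-\frac N2 .$$
The condition that "truth prevails over lying" in [15] is $\gamma(p)>0$. We shall work with its counterpart for medians, the open set
$$\Omega=\{p\in(0,1)^N:\ \Pr(X_{-i}>n)>\Pr(X_{-i}<n)\text{ for every } i\}.$$

## 3 Sums of Bernoulli Variables

We use three published facts.

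- **(F1)** If $\sigma_k$ is the $k$-th elementary symmetric polynomial, then $\sigma_k^{1/k}$, and hence $\log\sigma_k$, is concave on the positive orthant [11].
- **(F2)** A sum of independent Bernoulli variables is unimodal, and each mode is within distance one of the mean [5].
- **(F3)** For an integer $\nu\ge1$ and a Poisson variable $Z$ of mean $\nu$, define $\theta_\nu$ by $\Pr(Z<\nu)+\theta_\nu\Pr(Z=\nu)=\frac12$. Then $\theta_\nu=\frac13+\frac{4}{135(\nu+c_\nu)}$ with $\frac2{21}\le c_\nu\le\frac8{45}$. This assertion of Ramanujan is proved in [7].

The first lemma is a mean–median inequality of the kind studied in [4, 10]. Its proof follows Hoeffding's extremal method [9].

**Lemma 1.** *Let $k\ge0$ be an integer, and let $Y$ be a finite sum of independent Bernoulli variables with $EY\ge k+\frac16$. Then $\Pr(Y>k)>\Pr(Y<k)$.*

**Proof:** We begin with the Poisson case. For $Z$ of mean $\nu+x$, put $f_\nu(x)=\Pr(Z>\nu)-\Pr(Z<\nu)$. Let $\nu\ge1$, $0\le x\le\frac16$, and $P=e^{-\nu}\nu^\nu/\nu!$. Then $f_\nu(0)=(2\theta_\nu-1)P$, and
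$$f_\nu'(x)=Pe^{-x}\Big(1+\frac x\nu\Big)^{\nu}\Big(1+\frac{\nu}{\nu+x}\Big).$$
Since $1-\frac{x^2}{2\nu}\le e^{-x}(1+x/\nu)^\nu\le1$, we have
$$P\Big(2-\frac{x+x^2}{\nu}\Big)\le f_\nu'(x)\le 2P. \tag{2}$$
Integrating and using (F3) gives
$$\frac{f_\nu(1/6)}{P}\ \ge\ \frac{8}{135\nu+24}-\frac{5}{324\nu}>0 .$$
Trivially, $f_0(1/6)>0$ as well.

For the general case we may assume, by monotonicity, that $EY=k+\frac16$. For $L>k$, let $\Psi_L$ be the minimum of $E\,\mathrm{sgn}(Y-k)$ over parameter vectors in $[0,1]^L$ with this sum. The sequence $\Psi_L$ is nonincreasing, so it suffices to show that its limit is positive.

Choose a minimizer with the largest $\sum p_i^2$. If only $p_i$ and $p_j$ vary, with their sum fixed, the objective equals a constant plus $p_ip_jD_{ij}$, where
$$D_{ij}=\Pr(Y_{-ij}=k-2)-\Pr(Y_{-ij}=k).$$
If $p_i,p_j\in(0,1)$, then $D_{ij}<0$, since otherwise moving them apart would contradict our choice. Hence $p_i=p_j$, since otherwise averaging them would lower the objective. Thus $Y$ has the law of $u+\mathrm{Bin}(d,x)$ with $0\le u\le k$, $d\ge1$ and $0<x<1$. Put $\nu=k-u$. If $d=1$, then $\Psi_L=\frac16$.

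Suppose that $d\ge2$. The inequality $D_{ij}<0$ says that $\mathrm{Bin}(d-2,x)$ gives more mass to $\nu$ than to $\nu-2$. The same then holds for $\mathrm{Bin}(d-1,x)$, because the ratio of the two mass functions at $y\in\{0,\dots,d-2\}$ is $(1-x)(d-1)/(d-1-y)$, which increases with $y$. If some $p_l$ were zero, we would thus have $D_{il}<0$, and moving mass from $p_i$ to $p_l$ would lower the objective.

Consequently $d=L-u$ and $x=(\nu+\frac16)/d$. Along a subsequence, $\Psi_L$ therefore tends either to $\frac16$ or to $f_\nu(1/6)$ for some $\nu\le k$. All of these numbers are positive. □

In what follows, $\mathrm{Id}$ is the identity matrix, $\preceq$ is the semidefinite order, and a subscript $I$ restricts a vector or a square matrix to the index set $I$. Empty determinants equal one.

**Lemma 2.** *Let $Y=\sum_iB_i-Z$, where the $B_i$ are Bernoulli with parameters $p_i\in(0,1]$, $Z$ is Poisson with mean $\lambda\ge0$, and all are independent. Let $t\ge0$ be an integer such that $\pi=\Pr(Y=t+1)$ and all $\alpha_i=\Pr(Y_{-i}=t)$ are positive. Put $H_{ij}=\Pr(Y_{-ij}=t-1)$ for $i\ne j$, $H_{ii}=0$, and $K=\alpha\alpha^{T}/\pi-H$. Then:*

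*(a) $0\preceq K\preceq\mathrm{diag}(\alpha_i/p_i)$.*

*(b) If $w=-Kv$, then $v\cdot w\le-\sum_ip_iw_i^2/\alpha_i$.*

*(c) If $E=\mathrm{diag}(e_i)_{i\in I}$ with $e_i>-p_i/\alpha_i$, then $\det(\mathrm{Id}+EK_I)>0$.*

**Proof:** (a) Let $W=\sum_iv_iB_i/p_i$. The expectations of $W\mathbf 1_{\{Y=t+1\}}$ and $W^2\mathbf 1_{\{Y=t+1\}}$ are $\alpha\cdot v$ and $v^THv+\sum_iv_i^2\alpha_i/p_i$, respectively. The Cauchy–Schwarz inequality gives the upper bound.

For the lower bound, suppose first that $\lambda=0$ and all $p_i<1$. The Hessian of $\log\sigma_{t+1}$ at the point $(p_i/q_i)_i$ has entries $-q_iq_jK_{ij}/\pi$, so $K\succeq0$ by (F1). The case in which some $p_i=1$ follows by continuity. For $\lambda>0$, replace $-Z$ by $L$ further Bernoulli variables with parameter $1-\lambda/L$, and replace $t$ by $t+L$. Restrict the matrix to the original indices and let $L\to\infty$.

(b) Let $D=\mathrm{diag}(\alpha_i/p_i)$. By (a), the eigenvalues of $D^{-1/2}KD^{-1/2}$ lie in $[0,1]$, so $KD^{-1}K\preceq K$.

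(c) Suppose that $(\mathrm{Id}+EK_I)v=0$. Extend $v$ by zeros and put $w=-Kv$, so that $v_i=e_iw_i$ on $I$. By (b), $\sum_{i\in I}(e_i+p_i/\alpha_i)w_i^2\le0$, which forces $v=0$. The same argument applies to $\tau E$ for every $\tau\in[0,1]$. The determinant thus keeps the sign that it has at $\tau=0$. □

## 4 The Solution

### 4.1 Overview of Our Solution

Our main result is the following.

**Theorem 1.** *For every even $N\ge4$, the map $p\mapsto a(p)$ is injective on $\Omega$, and its Jacobian is nonsingular there. The set $\Omega$ contains every $p\in(0,1)^N$ with $\gamma(p)\ge\frac16$, and in particular every such $p$ with $\sum_ip_i\ge\frac N2+\frac76$.*

The last sentence follows at once from Lemma 1. The main task is global injectivity, which a nonsingular Jacobian does not by itself provide.

To obtain it, we subtract an artificial Poisson noise from the count of correct votes. We then raise the sensors to perfection one at a time, the best first. Meanwhile we hold fixed the rates of the remaining sensors and the probability of a correct strict majority. Every solution is carried to the same endpoint, and so there can be only one. Two determinant inequalities ensure that the intensity of the noise never has to become negative.

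### 4.2 Adding Noise to the Vote

A *configuration* is a pair $(p,\lambda)$ with $p\in(0,1]^N$ and $\lambda\ge0$, such that $\lambda>0$ or all $p_i<1$. In Sections 4.2–4.4, we let $X=\sum_iB_i-Z$, where $Z$ is an independent Poisson variable of mean $\lambda$. The noise is retained in $X_{-i}$, $X_{-ij}$ and $M_i$. Actual populations correspond to $\lambda=0$.

We use the quantities of Lemma 2 with $t=n$:
$$\pi=\Pr(X=n+1),\qquad\alpha_i=\Pr(X_{-i}=n),\qquad H_{ij}=\Pr(X_{-ij}=n-1)\quad(i\neq j).$$
They are positive in every configuration. We call $m=2\Pr(X\ge n+1)-1$ the *level* of the configuration. Conditioning on a single sensor gives, for $i\ne k$,
$$M_i=m+2q_i\alpha_i,\qquad m-b_iM_i=2q_i(M_i-\alpha_i), \tag{3}$$
$$M_k-M_i=(b_i-b_k)H_{ik},\qquad \alpha_i\ge p_kH_{ik}, \tag{4}$$
$$b_iM_i-b_kM_k=(b_i-b_k)(M_i-b_kH_{ik}). \tag{5}$$
The derivatives are
$$\frac{\partial m}{\partial p_i}=2\alpha_i,\quad \frac{\partial m}{\partial\lambda}=-2\pi,\quad \frac{\partial M_i}{\partial p_j}=2H_{ij},\quad\frac{\partial M_i}{\partial\lambda}=-2\alpha_i. \tag{6}$$
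Also, $M_i-\alpha_i=\Pr(X_{-i}>n)-\Pr(X_{-i}<n)$. Hence, when $\lambda=0$,
$$p\in\Omega\iff M_i>\alpha_i\text{ for all } i\iff b_iM_i<m\text{ for all } i. \tag{7}$$

To keep the accuracies away from zero during the deformation, we modify the rates near $p_i=0$. Fix $\varepsilon\in(0,\frac12)$. Let $\chi$ be a smooth nonincreasing function on $(0,\infty)$ that equals $1$ on $[\varepsilon,\infty)$ and tends to infinity at $0$. Put $\psi(x)=(2x-1)\chi(x)$. Then $\psi'\ge2\chi$, and $\psi$ maps $(0,1)$ increasingly onto $(-\infty,1)$. For a configuration with $m>0$, define
$$r_i=\psi(p_i)M_i,\qquad e_i=-\frac{2\psi(p_i)}{\psi'(p_i)M_i}.$$
These satisfy
$$e_i=-\frac{b_i}{M_i}\ \text{ if } b_i\ge0,\qquad 0<e_i\le\frac{|b_i|}{M_i}\ \text{ if } b_i<0. \tag{8}$$

**Lemma 3.** *Consider a configuration with $m>0$, and an index $i$ with $r_i<m$. Then:*

*(a) $p_i<1$, $M_i>\alpha_i$, and $e_i>-p_i/\alpha_i$.*

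*(b) If $r_k\ge r_i$, then $p_k\ge p_i$.*

**Proof:** The number $b_iM_i$ either equals $r_i$ or is negative, so it is less than $m$. By (3), $q_i>0$ and $M_i>\alpha_i$. The bound on $e_i$ follows from (8) and $b_i\le p_i$.

For (b), suppose that $p_i>p_k$. Since $M_i>\alpha_i\ge b_kH_{ik}$, Eq. (5) gives $b_iM_i>b_kM_k$. Thus $r_i>\chi(p_i)b_kM_k\ge\chi(p_k)b_kM_k=r_k$. In the last inequality, both values of $\chi$ equal one if $b_k\ge0$, and $\chi(p_i)\le\chi(p_k)$ otherwise. □

Now let $I$ be a set of indices with $r_i<m$, where $m>0$. Consider a curve along which the $r_i$, $i\in I$, are constant. Suppose that the accuracies outside $I$ are also constant, except possibly for one, $p_k$. Write $E=\mathrm{diag}(e_i)_{i\in I}$ and $h=(H_{ik})_{i\in I}$. By (6), the velocity of the curve satisfies
$$\begin{pmatrix}\mathrm{Id}-EH_I& E\alpha_I\\ -\alpha_I^T&\pi\end{pmatrix}\begin{pmatrix}\dot p_I\\ \dot\lambda\end{pmatrix}=\dot p_k\begin{pmatrix}Eh\\ \alpha_k\end{pmatrix}-\frac{\dot m}{2}\begin{pmatrix}0\\1\end{pmatrix}. \tag{9}$$
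By Lemmas 2(c) and 3(a), the matrix on the left has determinant
$$\Delta=\pi\det(\mathrm{Id}+EK_I)>0. \tag{10}$$
We record two consequences.

**Local uniqueness.** Up to nonzero row factors, this matrix is the Jacobian of $(r_I,m)$ with respect to $(p_I,\lambda)$. The implicit function theorem thus determines $(p_I,\lambda)$ locally, uniquely and smoothly in terms of $p_k$ and $m$. It also applies at $\lambda=0$ and at $p_k=1$. Indeed, the tail probabilities defining $m$ and $M_i$ are $e^{-\lambda}$ times polynomials, and so they extend smoothly past these values.

**Compactness.** Suppose that $r_i=\rho_i$ for $i\in I$ and that $m\ge\mu$, where $\mu>0$ exceeds every $\rho_i$. Then $\psi(p_i)=\rho_i/M_i$ with $M_i\in[\mu,1]$, so $p_i$ stays in a compact subset of $(0,1)$. Moreover, $\lambda$ is bounded, because $\Pr(Z\le n-1)\ge\Pr(X\ge n+1)>\frac12$.

### 4.3 Two Determinants

By Cramer's rule, the sign of $\dot\lambda$ in (9) is governed by two determinants. The first concerns a change of level. This is where the reliable sensors must outweigh the liars.

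**Lemma 4.** *Let $p\in\Omega$ and $\lambda=0$. Then $\sum_ib_i>0$, and $\det(\mathrm{Id}-EH)>0$ for every $N\times N$ diagonal matrix $E$ whose entries satisfy (8).*

**Proof:** If $EX_{-i}\le n-\frac16$, then Lemma 1 applied to $N-1-X_{-i}$, with $k=n-1$, contradicts $p\in\Omega$. Hence
$$\sum_{j\ne i}p_j>n-\tfrac16\quad\text{for all } i. \tag{11}$$
Summing over $i$ gives $\sum_ip_i>n$, that is, $\sum_ib_i>0$.

Let $R$ and $U$ be the sets of reliable and unreliable sensors, and put $\beta_i=\Pr(X_{-i}=n-1)$. For $i\in R$ and $j\in U$,
$$\beta_i-\beta_j=(p_i-p_j)\big[\Pr(X_{-ij}=n-1)-\Pr(X_{-ij}=n-2)\big]\ge0 .$$
Indeed, the mean of $X_{-ij}$ exceeds $n-\frac23$ by (11), so its modes are at least $n-1$ by (F2). We also have $0<M_i\le M_j$ by (4) and (7). Thus there is an $\omega>0$ such that $\beta_i^2/M_i\ge\omega\ge\beta_j^2/M_j$ for all $i\in R$ and $j\in U$.

Fix $\tau\in(0,1]$, and put $W_R=\sum_R\tau|e_i|\beta_i^2$ and $W_U=\sum_U\tau e_i\beta_i^2$. By (8),
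$$W_R-W_U\ge\tau\omega\sum_ib_i>0. \tag{12}$$

Suppose that $v=\tau EHv$. Then $v$ is supported on $R\cup U$. On vectors with this support, consider the quadratic form
$$A(x)=x^THx-\sum_{i\in R\cup U}\frac{x_i^2}{\tau e_i}.$$
The vector $v$ lies in its kernel, so $A(x)=A(x-v)$ for all $x$. For $i\in R$ we have $-1/(\tau e_i)>\alpha_i/p_i$. By the upper bound in Lemma 2(a), $A$ is therefore positive definite on vectors supported on $R$.

Let $c=\sum_U\beta_iv_i$. Define $x_i=v_i$ on $U$ and $x_i=c\tau e_i\beta_i/W_R$ on $R$, so that $\beta\cdot x=0$. Lemma 2(a), applied to the variables $1-B_i$ with $t=n$, gives $H\preceq\beta\beta^T/\Pr(X=n-1)$. Hence $x^THx\le0$. Since $x-v$ is supported on $R$, the Cauchy–Schwarz inequality yields
$$0\le A(x-v)=A(x)\le\frac{c^2}{W_R}-\sum_U\frac{v_i^2}{\tau e_i}\le\Big(\frac{W_U}{W_R}-1\Big)\sum_U\frac{v_i^2}{\tau e_i}.$$
By (12), $v$ vanishes on $U$. Then $A(v)=0$ forces $v=0$. Thus $\det(\mathrm{Id}-\tau EH)$ never vanishes for $\tau\in[0,1]$, and it equals one at $\tau=0$. □

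The second determinant concerns raising a sensor that is at least as accurate as those that respond to it.

**Lemma 5.** *Consider a configuration with $m>0$. Let $k\notin I$, and suppose that $r_i<m$ and $p_i\le p_k$ for all $i\in I$. Then, in the notation of (9),*
$$\det\begin{pmatrix}\mathrm{Id}-EH_I&Eh\\-\alpha_I^T&\alpha_k\end{pmatrix}>0 .$$

**Proof:** Let $Q=\alpha_Ih^T/\alpha_k-H_I$. The determinant equals $\alpha_k\det(\mathrm{Id}+EQ^T)=\alpha_k\det(\mathrm{Id}+EQ)$.

Apply Lemma 2 to $Y=X_{-k}$ with $t=n-1$. The roles of $\pi$ and $\alpha_i$ are played by $\alpha_k$ and $H_{ik}$. The resulting matrix, restricted to $I$, is
$$K'=hh^T/\alpha_k-H',\qquad H'_{ij}=\Pr(X_{-ijk}=n-2)\ \ (i\ne j),\qquad H'_{ii}=0 .$$
Put $u_i=q_k/q_i\in[0,1]$, and observe that $(1-u_i)+u_ip_i=p_k$. Thus $B_k$ has the law of a variable that equals $1$ with probability $1-u_i$, and is a copy of $B_i$ otherwise. It follows that
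$$\alpha_i=(1-u_i)h_i+u_i\alpha_k,\qquad H_{ij}=(1-u_i)H'_{ij}+u_ih_j\quad(i\ne j).$$
Substitution gives
$$Q=\mathrm{diag}(1-u_i)\,K'+\mathrm{diag}(u_ih_i).$$

By Lemma 3(a) and $\alpha_i\ge p_kh_i$, we have $p_i+e_ip_kh_i>0$. In particular, $e_ih_i>-p_i/p_k\ge-1$, and so $d_i=1+e_iu_ih_i$ is positive. We may therefore write
$$\mathrm{Id}+EQ=\mathrm{diag}(d_i)\,(\mathrm{Id}+E'K'),\qquad e_i'=\frac{e_i(1-u_i)}{d_i}.$$
Finally,
$$e_i'+\frac{p_i}{h_i}=\frac{p_i+e_ip_kh_i}{h_id_i}>0,$$
and Lemma 2(c) gives $\det(\mathrm{Id}+E'K')>0$. □

### 4.4 Uniqueness of the Accuracies

We first compare configurations of the same level.

**Lemma 6.** *Let $0<\mu<1$ and $\mu>\rho_1\ge\dots\ge\rho_N$. At most one configuration has $m=\mu$ and $r_i=\rho_i$ for all $i$.*

**Proof:** For $0\le k\le N$, let $\Sigma_k$ be the set of configurations with
$$m=\mu,\qquad p_1=\dots=p_k=1,\qquad r_i=\rho_i\ \text{ for } i>k .$$
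We prove that $|\Sigma_k|\le1$ by downward induction. This holds for $k=N$, since $m$ is strictly decreasing in $\lambda$.

Assume that $|\Sigma_k|\le1$, and take a point of $\Sigma_{k-1}$. Its coordinate $p_k=s_0$ is less than one by Lemma 3(a). Let $I=\{k+1,\dots,N\}$. We increase $s=p_k$, keeping $m$, $r_I$ and $p_1,\dots,p_{k-1}$ fixed. By local uniqueness this defines a curve, which satisfies (9) with $\dot p_k=1$ and $\dot m=0$. It has two properties.

*(i) If $r_k\ge\rho_k$, then $\dot\lambda>0$.* Indeed, Lemma 3(b) gives $p_k\ge p_i$ for all $i\in I$. The claim follows from Lemma 5, Eq. (10) and Cramer's rule.

*(ii) If $r_k=\rho_k$, then $\dot r_k>0$.* Put $w_i=\dot M_i/2$. Since $\dot m=0$, Eq. (6) gives $w=-K\dot p$. Also, $\dot p_i=e_iw_i$ on $I$. Lemma 2(b) yields
$$w_k+\frac{p_k}{\alpha_k}w_k^2\le-\sum_{i\in I}\Big(e_i+\frac{p_i}{\alpha_i}\Big)w_i^2\le0,$$
and so $-\alpha_k/p_k\le w_k\le0$. By Lemma 3(a), $e_k>-p_k/\alpha_k$. Hence $e_kw_k<1$, and $\dot r_k=\psi'(p_k)M_k(1-e_kw_k)>0$.

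By (i) and (ii), the curve immediately enters the region $\lambda>0$, $r_k>\rho_k$, and it cannot leave this region. Since $\lambda$ increases, every limit point of the curve has $\lambda>0$, and is a configuration by compactness. The curve therefore continues up to $s=1$, where it ends in $\Sigma_k$.

Now take two points of $\Sigma_{k-1}$, with starting values $s_0\le s_0'$. Their curves have the same endpoint. By local uniqueness, they coincide on $[s_0',1]$. If $s_0<s_0'$, the first curve has $r_k>\rho_k$ at $s_0'$, while the second has $r_k=\rho_k$ there. Thus $s_0=s_0'$, and the two points are equal. □

**Proof of Theorem 1:** By (1) and (6), the Jacobian of $a$ is $\mathrm{diag}(M_i)(\mathrm{Id}-EH)$ with $E=\mathrm{diag}(-b_i/M_i)$. It is nonsingular on $\Omega$ by Lemma 4.

Let $p,p'\in\Omega$ have the same rates, and choose $\varepsilon$ smaller than all their coordinates. Then both $(p,0)$ and $(p',0)$ have $r_i=\rho_i:=2a_i-1$. Relabel the sensors so that $\rho_1\ge\dots\ge\rho_N$. Let the two levels be $\mu$ and $\mu'$, where we may assume that $\mu\le\mu'$. By (7), $\mu>\rho_1$. Moreover, $\rho_1>0$, because $\sum_ib_i>0$ and all $M_i>0$. If $\mu=\mu'$, Lemma 6 gives $p=p'$.

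Suppose that $\mu<\mu'$. Starting from $(p',0)$, lower the level at unit speed while keeping every $r_i$ fixed. This curve satisfies (9) with $I=\{1,\dots,N\}$ and $\dot m=-1$, the term in $\dot p_k$ being absent. Whenever $\lambda=0$, the current accuracies lie in $\Omega$, by Lemma 3(a) and (7). At such a point, Cramer's rule and Lemma 4 give
$$\dot\lambda=\frac{\det(\mathrm{Id}-EH)}{2\Delta}>0 .$$
Thus $\lambda$ becomes positive at once and never returns to zero. By compactness, the curve continues down to the level $\mu$. It arrives there at a configuration with $r=\rho$ and $\lambda>0$, which differs from $(p,0)$. This contradicts Lemma 6. □

### 4.5 The Margin Cannot Be Reduced

**Theorem 2.** *For every $\gamma_0<\frac16$, there are an even $N$ and distinct $p,p'\in(0,1)^N$ with $a(p)=a(p')$, both having margin greater than $\gamma_0$ and total accuracy greater than $\frac N2+1+\gamma_0$. For $\gamma_0=0$, one can take $N=6$.*

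**Proof:** Let $Y$ count the correct readings among sensors $3,\dots,N$. By (1) and (5),
$$a_1-a_2=(p_1-p_2)\big[\Pr(Y>n-1)-\Pr(Y<n-1)\big]. \tag{13}$$
Exchanging $p_1$ and $p_2$ exchanges $a_1$ and $a_2$, and leaves the other rates unchanged. It thus suffices to find a population with $p_1\ne p_2$ and $\sum_ip_i>n+1+\gamma_0$ for which the bracket vanishes. The bound on the margin then holds automatically.

Choose $x$ with $\max(\gamma_0,0)<x<\frac16$. By (2), $f_\nu(x)\le(2\theta_\nu-1+2x)P$, which is negative for large $\nu$ by (F3). Fix such a $\nu$, so that $f_\nu(x)<0<f_\nu(1/6)$.

Let sensors $3,\dots,N$ consist of $L$ sensors of accuracy $(\nu+y)/L$ and $L-2\nu$ sensors of accuracy $1-\eta$. Then $n-1=L-\nu$. For $\eta=0$, the bracket in (13) tends to $f_\nu(y)$ as $L\to\infty$. Hence, for a large fixed $L$ and all small $\eta>0$, it is negative at $y=x$ and positive at $y=\frac16$. It vanishes at some intermediate $y$. With distinct $p_1,p_2\in(1-\eta,1)$, we obtain
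$$\sum_ip_i>n+1+x-(L+2)\eta>n+1+\gamma_0$$
when $\eta$ is small.

For $N=6$, take
$$p=\Big(\frac{99}{100},\ \frac{999}{1000},\ \frac{73}{90},\ \frac25,\ \frac25,\ \frac25\Big).$$
Here $\Pr(Y>2)=\Pr(Y<2)=\frac{186}{625}$ and $\sum_ip_i=4+\frac1{9000}$. □

In the last example, sensor 1 errs ten times as often as sensor 2, and yet their automata face identical environments. Taking $y=x$ in the general construction even makes the worse of the two sensors agree with the majority strictly more often. These examples use more than two accuracy values, and they do not conflict with the partitioning results of [15].

#### 4.5.1 Remarks on Deceptive and Odd Populations

By (1), $a(q_1,\dots,q_N)=a(p_1,\dots,p_N)$. Theorems 1 and 2 therefore carry over to the case in which lying is known to prevail. The rates determine the accuracies among populations with $\sum_{j\ne i}p_j\le\frac N2-\frac76$ for all $i$, and this constant is again sharp.

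The condition $\gamma(p)\ge\frac16$ also suffices for odd $N\ge3$, if ties among the other sensors are broken by a fair coin. To see this, add a sensor of accuracy $\frac12$. Its rate is $\frac12$, and the other rates are unchanged. Since $\max_ip_i>\frac12$, the margin is unchanged as well, and Theorem 1 applies.

### 4.6 Construction of the Learning Automata and the Fusion Rule

We retain the environment of [15]. Each automaton has two actions. The first is rewarded when its sensor agrees with the majority of the others, and the second when it disagrees. We replace the absorbing reward–inaction update by the symmetric reward–penalty update with step $1/t$. Whichever action is chosen, the probability of the first action then evolves as
$$\hat a_i(t)=\Big(1-\frac1t\Big)\hat a_i(t-1)+\frac1t\,\mathbf 1\{\text{sensor } i\text{ agrees at time } t\}.$$

Let $\hat p(t)$ be the point of $\Omega$ whose rates are $\hat a(t)$. It is unique by Theorem 1. If there is no such point, set every $\hat p_i(t)=\frac12$. We fuse the next readings by a weighted vote, with weights $\log\big(\hat p_i(t)/(1-\hat p_i(t))\big)$. The passage from identifiability to optimal fusion is standard, and follows the pattern of [2].

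**Theorem 3.** *Let $p\in\Omega$. There are constants $C,\delta_0,\kappa>0$, depending on $p$, such that*
$$\Pr\big(\|\hat p(t)-p\|_\infty>C\delta\big)\le2Ne^{-2t\delta^2}\qquad(0<\delta\le\delta_0).$$
*If the two values of the ground truth are equally likely, then the fusion rule at time $t$ is Bayes-optimal with probability at least $1-2Ne^{-\kappa t}$. Almost surely, it is Bayes-optimal from some time onwards.*

**Proof:** By Theorem 1 and the inverse function theorem, the inverse of $a$ is defined and Lipschitz on a closed ball of some radius $\delta_0$ about $a(p)$. Each $\hat a_i(t)$ is an average of $t$ independent Bernoulli variables of mean $a_i(p)$. Hoeffding's inequality and a union bound give the first claim.

The vote with the true weights is Bayes-optimal [12]. There are finitely many patterns of readings. If $\hat p(t)$ is close enough to $p$, the two votes therefore agree on every pattern for which the true vote is not tied. On tied patterns, either decision is optimal. Fixing a small $\delta$ gives the second claim, and the Borel–Cantelli lemma gives the third. □

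## 5 Numerical Results

To illustrate what the accuracies add to the partition, take
$$p=(0.99,\ 0.75,\ 0.75,\ 0.75,\ 0.75,\ 0.25),$$
whose margin is $\frac14$. The agreement rates are $0.7852$ for the first sensor, $0.6877$ for the next four, and $0.2764$ for the last. The raw rates thus greatly understate the quality of the first sensor.

Table 1 gives the error probability of five rules once learning is complete. The entries are computed directly from the binomial probabilities and rounded. Ties are broken by a fair coin.

| Fusion rule | Error probability |
|---|---|
| Majority of all the sensors | 0.1267 |
| Inverting the unreliable sensor [15] | 0.0613 |
| Excluding the unreliable sensor [15] | 0.0529 |
| Log-odds weights of the agreement rates | 0.0191 |
| Log-odds weights of the recovered accuracies | 0.0086 |

*Table 1: Error probabilities. The last four rules all use the same feedback.*

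## 6 Conclusion

For independent sensors with symmetric errors, the feedback that identifies stochastic liars also measures them. Among populations whose margin is at least one sixth of a vote, the rates of agreement with the majority determine every accuracy. No smaller margin works for all population sizes.

We have not determined the best margin for each fixed $N$. Nor have we bounded the cost of inverting the rates, or the dependence of the constants in Theorem 3 on $N$. These are natural next questions.
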